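# On the Communication Complexity of Classification with Replicated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kane, Livni, Moran and Yehudayoff showed that two parties can efficiently decide whether their joint sample is consistent with a class $\mathcal H$ exactly when $\mathcal H$ has finite VC and coVC dimensions. We ask what changes when the data is replicated, so that several players hold each example.

We answer this for every fixed pattern of replication. The pattern matters only through one integer $k$, its *overlap*. Polylogarithmic bit complexity is possible if and only if the coVC dimension and a new parameter, the *$k$-th conflict dimension*, are finite. This gives a strict hierarchy $\mathrm P=\mathrm P_2\subsetneq \mathrm P_3\subsetneq\cdots$ whose union is coNP. For $m\ge2$, the convex subsets of $\mathbb R^m$ enter it at level $m+2$.

Our bounds are polynomial in both dimensions. Consequently, $\mathrm P=\mathrm{BPP}=\mathrm{NP}\cap\mathrm{coNP}$ for monotone functions of a union of sets in the number-on-forehead model, with any fixed number of parties.

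When whole examples may be sent at unit cost, the characterization still holds for semialgebraic realizability problems. Unlike in the two-party case, it fails for general classes.

## 1 Introduction

Distributed systems usually keep several copies of their data. The copies guard against failures, but they also let a machine compare examples that would otherwise be far apart. We study how much communication this can save.

Our starting point is the *realizability problem* of Kane, Livni, Moran and Yehudayoff [KLMY19]: decide whether some hypothesis in a known class $\mathcal H$ agrees with a distributed sample. For two parties they identified two obstacles, large shattered sets and large minimal non-realizable samples. These are measured by the VC and coVC dimensions.

Replication can remove the first obstacle. Let $\mathcal H$ consist of all functions, so that a sample is realizable unless some point carries both labels. For two parties this is set disjointness. If there are three machines and each example is stored on two of them, then any two examples meet on some machine, and three bits suffice. This suggests the following question.

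> *For a given pattern of replication, which classes have an efficient protocol for realizability?*

Our results are as follows.

- **Characterization.** Theorem 1 answers the question for every pattern and every class, in terms of bit complexity. Multiparty set disjointness turns out to be the only source of hardness.
- **Number-on-forehead protocols.** For monotone $f$ and fixed $k$, randomness saves at most a polynomial amount in computing $f(x_1\vee\dots\vee x_k)$, up to logarithmic factors (Corollary 3).
- **Structure.** The new dimension satisfies an analogue of the Sauer–Shelah lemma (Theorem 4) and yields an infinite hierarchy between P and coNP (Theorem 5).
- **Compactness.** For two parties, counting bits on finite subdomains and counting examples on the whole domain give the same notion of efficiency. With replication this remains true for a broad family of geometric classes (Theorem 6), but is false in general (Theorem 7).

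For a concrete case, take red and blue points in the plane and ask whether some blue point lies in the convex hull of the red ones. Suppose each point is stored on all machines but one. With three machines the problem needs nearly linear communication. With four, logarithmic communication suffices.

**Related work.** The two-party theory has advanced in several directions. Braverman et al. [BKMS21] gave nearly optimal protocols for half-spaces. Bousquet et al. [BHMZ20] related the coVC dimension to proper PAC learning. Chernikov [Che26] proved that every VC class is in NP, completing the description of P, NP and coNP. To our knowledge, replicated inputs have not been considered in this line of work.

The number-on-forehead model is due to Chandra, Furst and Lipton [CFL83]. Our lower bounds use known results about it [BNS92, She14, RY15, She16]. For general functions in this model, randomness can save exponentially [BDPW10]. For two parties, $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$ holds for all total functions [AUY83], and functions of a union or an intersection are studied in [LS93, BdW01, KnLMY21]. Those arguments use rectangles or matrix rank, and do not directly apply when the players' views overlap.

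## 2 Model and Main Results

### 2.1 Communication Model

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be nonempty and let $\mathcal Z=\mathcal X\times\{\pm1\}$. A *sample* is a finite subset of $\mathcal Z$. It is *realizable* if some $h\in\mathcal H$ agrees with it. The *coVC dimension* is the supremum of the sizes of minimal non-realizable samples.

The input consists of samples $S_1,\dots,S_b$, called *blocks*, of total size $n$. There are $p$ players. A *layout* specifies which blocks each player sees. We assume that every block is seen by someone and that nobody sees all of them. The players write on a common blackboard and must decide whether $S=S_1\cup\dots\cup S_b$ is realizable.

**Definition 1 (Overlap).** The *overlap* of a layout is the least $k$ such that some $k$ blocks are not seen together by any player.

Thus $2\le k\le b$. The two-party model has overlap $2$. The $k$-party *number-on-forehead* layout, in which player $i$ sees all of $S_1,\dots,S_k$ except $S_i$, has overlap $k$. If each example may be stored on any $\rho<p$ of the $p$ machines, the overlap is $\lceil p/(p-\rho)\rceil$. The layout is fixed throughout, and hidden constants may depend on it.

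**Bits and examples.** We use both cost measures of [KLMY19].

- For *bit complexity*, the points come from a known finite set $R\subseteq\mathcal X$, and the players write bits. Efficient means $\mathrm{polylog}\,|R|$.
- For *sample complexity*, the points are arbitrary. A player may write a bit, or an example that she sees, at unit cost. Efficient means $\mathrm{polylog}\,n$.

Protocols are deterministic unless stated otherwise. We may assume that $n$ is known, since announcing it costs $O(\log n)$. Efficiency in the second sense implies efficiency in the first, because an example over $R$ takes $O(\log|R|)$ bits and $n\le 2b|R|$.

### 2.2 The Conflict Dimension

A *$k$-conflict* is a tuple $\alpha=(\alpha_1,\dots,\alpha_k)$ of samples, called its *parts*, whose union is not realizable. We write $\alpha_I=\bigcup_{i\in I}\alpha_i$.

**Definition 2 (Conflict dimension).** The $k$-conflicts $\alpha^1,\dots,\alpha^d$ are *independent* if dropping one part from each always leaves a realizable sample. That is,
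$$\bigcup_{j=1}^d\alpha^j_{[k]\setminus\{\sigma_j\}}\quad\text{is realizable for every }\sigma\in[k]^d.\tag{1}$$
The *$k$-th conflict dimension* $\mathrm{conf}_k(\mathcal H)$ is the supremum of such $d$.

Removing examples from the parts preserves (1). We may therefore *trim* an independent family so that each conflict has disjoint parts and a minimal non-realizable union. By (1), no part becomes empty. Writing $c$ for the coVC dimension, we obtain three facts.

- **(a)** A trimmed conflict has between $k$ and $c$ examples. In particular, $\mathrm{conf}_k=0$ for $k>c$.
- **(b)** Merging two parts shows that $\mathrm{conf}_{k+1}\le\mathrm{conf}_k$.
- **(c)** If $c<\infty$, then $\mathrm{conf}_2$ is finite exactly when the VC dimension $v$ is.

To see (c), note that the points $x$ of a shattered set give independent conflicts $(\{(x,1)\},\{(x,-1)\})$. Conversely, no hypothesis agrees with two of the samples in (1). So $d$ independent trimmed $2$-conflicts give $2^d\le(cd+1)^v$, by the Sauer–Shelah lemma.

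### 2.3 Bit Complexity: Main Results

**Theorem 1 (Characterization).** *Fix a layout of overlap $k$. The following are equivalent for a class $\mathcal H$, where $R$ ranges over the finite subsets of $\mathcal X$.*

1. *Realizability has deterministic bit complexity $\mathrm{polylog}\,|R|$.*
2. *It has bounded-error randomized bit complexity $\mathrm{polylog}\,|R|$.*
3. *Both it and its negation have nondeterministic bit complexity $\mathrm{polylog}\,|R|$.*
4. *The coVC dimension of $\mathcal H$ and $\mathrm{conf}_k(\mathcal H)$ are finite.*
5. *Realizability has deterministic bit complexity $O(\log^2|R|)$.*

We write $\mathrm P_k$ for the family of these classes. Theorem 1 follows from a quantitative statement.

**Theorem 2 (Upper and lower bounds).** *Fix a layout of overlap $k$ with $b$ blocks. Suppose all examples come from a set $\mathcal Z_0$ of size $N\ge2$. Let $c\geq 1$ and $d$ be the coVC dimension and the $k$-th conflict dimension, computed over samples from $\mathcal Z_0$. Then realizability can be decided with*
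$$O\big((d+1)^{2(b-k+1)}\,c^2\log^2N\big)$$
*bits. Conversely, $k$-party number-on-forehead disjointness on $d$ elements reduces to realizability, and on $c$ elements it reduces to non-realizability.*

For the number-on-forehead layout, the upper bound is $O((d+1)^2c^2\log^2N)$.

**Corollary 3 (Monotone functions).** *Fix $k$. Let $f:\{0,1\}^N\to\{0,1\}$ be monotone, and consider $f(x_1\vee\dots\vee x_k)$ in the number-on-forehead model. If its randomized complexity is at most $T\ge1$, then its deterministic complexity is $O(T^8\log^2N)$. If it and its negation have nondeterministic complexity at most $T\ge 1$, then its deterministic complexity is $O(T^{16}\log^2N)$.*

The next theorem describes the structure behind the protocol. Call a family of samples over $R$ *$r$-local* if it consists of all samples that contain no member of some list of forbidden sets, each of size at most $r$. The samples consistent with a single hypothesis form a $1$-local family. Thus the Sauer–Shelah lemma writes the realizable samples of a VC class as a union of few $1$-local families.

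**Theorem 4 (A Sauer–Shelah lemma).** *Let $\mathcal H$ have finite coVC dimension. If $\mathrm{conf}_k(\mathcal H)<\infty$, then the realizable samples over any finite $R$ form a union of $|R|^{O(\log|R|)}$ families that are $(k-1)$-local. Otherwise, there are arbitrarily large $R$ for which $2^{\Omega(|R|)}$ such families are needed.*

**Example.** Let $m\ge2$, and let $\mathcal H$ consist of the intersections of a half-space with an upward-closed subset of $\mathbb R^m$. Finite antichains are shattered, so $\mathcal H\notin\mathrm P_2$.

A sample is realizable exactly when a half-space separates the positive points from those negative points that dominate a positive point. Half-spaces have coVC dimension at most $2m+2$ [KLMY19], so $\mathcal H$ has coVC dimension at most $4m+4$. Half-spaces also have polynomially many traces on $R$, and fixing the trace leaves a $2$-local family. By Theorem 4, $\mathcal H\in\mathrm P_3$ in every dimension $m$.

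Recall from [KLMY19] that P consists of the classes with finite VC and coVC dimensions, and coNP of those with finite coVC dimension.

**Theorem 5 (Hierarchy).** *We have $\mathrm P=\mathrm P_2\subsetneq\mathrm P_3\subsetneq\cdots$ and $\bigcup_k\mathrm P_k=\mathrm{coNP}$. For $m\ge2$, the class of convex subsets of $\mathbb R^m$ is in $\mathrm P_k$ if and only if $k\ge m+2$.*

### 2.4 Sample Complexity: Main Results

For two parties, efficient bit complexity implies efficient sample complexity. This is the compactness theorem of [KLMY19]. For larger overlap we need a further condition.

**Definition 3 (Tame classes).** A class of finite coVC dimension $c$ is *tame* if the sets
$$\{\varphi\subseteq\mathcal Z:\ |\varphi|\le c,\ \varphi\cup\psi\text{ is not realizable}\},\qquad \psi\subseteq \mathcal Z,\ |\psi|\le c,$$
form a family of finite VC dimension.

A tame class may itself have infinite VC dimension. Tameness holds whenever realizability of samples of size at most $2c$ is a semialgebraic condition, since semialgebraic families have finite VC dimension. By quantifier elimination, this covers convex sets and the example above.

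**Theorem 6 (Compactness for tame classes).** *Fix a layout of overlap $k$ and a tame class $\mathcal H$. If $\mathcal H\in\mathrm P_k$, then realizability has sample complexity $O(\log n)$. Otherwise its sample complexity, on inputs of size at most $n$, is $\Omega(n/\log n)$.*

**Theorem 7 (Failure of compactness).** *For every $k\ge3$ there is a class with coVC dimension at most $k$ and $\mathrm{conf}_k\le1$ whose realizability problem has sample complexity $\Omega(n)$ in every layout of overlap $k$.*

## 3 Proof Techniques Overview

### 3.1 Protocols without Hypotheses

The protocol of [KLMY19] runs boosting, and the players name hypotheses by sending $\epsilon$-nets. Our classes may have infinite VC dimension, so such nets need not exist. We work with conflicts instead.

Suppose the input contains a conflict whose $i$-th part lies in block $i$. Possibly no player sees all of it. However, every union of $k-1$ of its parts, which we call a *face*, is seen by someone. Lemma 1 says that for any distribution on conflicts, a bounded number of random faces is likely to be non-realizable together. For $k=2$ this is a statement of colorful Helly type (see [Bár82]).

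The players keep a list of candidate conflicts, and try to assemble such a non-realizable union from faces that they see. If they get stuck, then many candidates have a face that nobody sees, and these are discarded. The choice between revealing a small object and discarding many candidates is familiar from the clique versus independent set protocol [Yan91] and from the container method [BMS15, ST15].

### 3.2 Infinite Domains

On an infinite domain the list of candidates is infinite, so the players instead put weights on the small sets that they see. For a tame class, a constant number of examples identifies a light collection of these sets that contains a face of every small conflict in the input. Doubling the weights in this collection, as in Clarkson's algorithm [Cla95], gives Theorem 6.

For Theorem 7 we begin with many independent copies of a gadget that is hard for bits. We then decorate the points so that two $k$-conflicts can never be independent. The decoration is the conformal cover of Hodkinson and Otto [HO03]. It creates only conflicts between pairs of examples, which $\mathrm{conf}_k$ ignores when $k\ge3$. Each single gadget can still vary freely, so the players must examine many of them.

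## 4 Discussion and Future Research

**Sample complexity in general.** Theorem 1 covers all classes, whereas Theorem 6 covers only tame ones. By Theorem 7, a general characterization of sample complexity for $k\ge3$ needs a different parameter. We do not have one.

**The second logarithm.** We do not know whether the bounds in Theorems 1 and 4 can be improved to $O(\log|R|)$ and $|R|^{O(1)}$.

**Nondeterminism.** For two parties, NP consists exactly of the VC classes [KLMY19, Che26]. Which classes of infinite coVC dimension have short proofs of realizability at overlap $k\ge3$?

## A Technical Background

**Fact 1 ([KM78]).** *Suppose no projection of $F\subseteq[k]^g$ to $d+1$ coordinates is all of $[k]^{d+1}$. Then*
$$|F|\le\sum_{i\le d}\binom gi(k-1)^{g-i}=k^g\,\Pr[\mathrm{Bin}(g,1/k)\le d].$$

**Fact 2 ([VC71]).** *Let $\mathcal F$ be a family of sets of finite VC dimension and let $\epsilon>0$. There is an $M$ such that every finitely supported distribution $\mu$ has an $\epsilon$-approximation of size $M$. This is a multiset of $M$ elements of the support of $\mu$ whose uniform distribution is within $\epsilon$ of $\mu$ on every set in $\mathcal F$.*

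In *disjointness on $m$ elements*, the inputs are $x_1,\dots,x_k\subseteq[m]$, and the answer is yes when $\bigcap_i x_i=\emptyset$.

**Fact 3.** *For fixed $k\ge 2$, the number-on-forehead complexity of disjointness is $\Omega(m)$ deterministically [RY15], $\Omega(m^{1/2})$ with bounded error [She14], and $\Omega(m^{1/4})$ nondeterministically [She16].*

A *cylinder intersection* in $Y^k$ is a set $C_1\cap\dots\cap C_k$, where membership in $C_j$ does not depend on coordinate $j$. For $Y=\{0,1\}^\ell$, let $G(y_1,\dots,y_k)$ be the parity of the number of positions at which all the $y_j$ equal $1$. At least half of $Y^k$ has $G=0$.

**Fact 4 ([BNS92]).** *A cylinder intersection on which $G$ is constant has density at most $2^{-\Omega(\ell/4^k)}$ in $Y^k$.*

Finally, a layout of overlap $k$ is at least as hard as the $k$-party number-on-forehead layout. Choose $k$ blocks that nobody sees together and leave the others empty. Every player misses one of the chosen blocks, and can be simulated by the party who misses that block. This works for both cost measures and for all types of protocols above.

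## B Bit Complexity: Proofs

### B.1 Unions of Random Faces

Let $\mu$ be a finitely supported distribution on $b$-conflicts. A *random $j$-face* is the sample $\alpha_I$, where $\alpha\sim\mu$ and $I$ is an independent uniform $j$-subset of $[b]$. The word *face* alone refers to $j=k-1$.

**Lemma 1.** *Let $\mathrm{conf}_k\le d$, let $b\ge k$, and put $g=2k(d+1)$. For every $\mu$ and every $k-1\le j\le b$, the union of $g^{b-j}$ independent random $j$-faces is non-realizable with probability at least $1/2$.*

*Proof.* We use downward induction on $j$. The case $j=b$ holds by the definition of a conflict. Assume the statement for some $j\ge k$.

Draw $g$ groups, each consisting of $g^{b-j}$ independent pairs $(\alpha,I)$ with $|I|=j$. Order each $I$ uniformly at random as $i_1,\dots,i_j$. For each group define
$$\beta_r=\bigcup\alpha_{i_r}\quad(r<k),\qquad \beta_k=\bigcup\alpha_{\{i_k,\dots,i_j\}},$$
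where the unions run over the pairs in the group. Call the group *active* if $(\beta_1,\dots,\beta_k)$ is a $k$-conflict. The groups are active independently, each with probability at least $1/2$ by induction.

Now draw $\sigma\in[k]^g$ uniformly. In group $a$, delete the index $i_{\sigma_a}$ from every $I$. For every fixed $\sigma$, the result is a list of $g^{b-j+1}$ independent random $(j-1)$-faces. Their union $U$ contains, for each group $a$, all parts $\beta_r$ with $r\ne\sigma_a$.

Condition on the groups, and suppose $g'$ of them are active. Let $F\subseteq[k]^{g'}$ be the set of ways to drop one part from each active group so that the remaining parts of these groups have a realizable union. Subsets of realizable samples are realizable, so a full projection of $F$ to $d+1$ coordinates would give $d+1$ independent conflicts. By Fact 1, $U$ is realizable with conditional probability at most $\Pr[\mathrm{Bin}(g',1/k)\le d]$. Averaging over the groups gives
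$$\Pr[U\text{ is realizable}]\le\Pr\big[\mathrm{Bin}(g,\tfrac1{2k})\le d\big]\le\tfrac12 .$$
The last inequality holds because this binomial distribution has integer mean $d+1$, which is therefore also its median. ∎

From now on, put
$$t=(2k(d+1))^{b-k+1}.$$
A *selection* from a sequence of $b$-conflicts is a union of faces, one from each conflict.

**Lemma 2.** *Under the assumptions of Lemma 1, every sequence of $t^2$ $b$-conflicts has a non-realizable selection.*

*Proof.* Draw $t$ independent uniform positions in the sequence, and a random face at each. The positions are distinct with probability greater than $1/2$. By Lemma 1, the union of the faces is non-realizable with probability at least $1/2$. Take an outcome with both properties and choose the remaining faces arbitrarily. ∎

### B.2 Proof of Theorem 2

**Upper bound.** A *candidate* is a $b$-conflict with disjoint parts and at most $c$ examples in total. Over $\mathcal Z_0$ there are at most $(bN+1)^c$ candidates. A candidate $\alpha$ is *present* if $\alpha_i\subseteq S_i$ for all $i$. The sample $S$ is non-realizable exactly when some candidate is present.

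The players maintain a public set $\mathcal C$ of candidates, which initially contains all of them. For a sample $U$ and $0\le j\le t$, let
$$v_j(U)=\Pr[\,U\cup\varphi_{j+1}\cup\dots\cup\varphi_t\text{ is realizable}\,],$$
where the $\varphi_i$ are independent random faces for the uniform distribution on the current $\mathcal C$. Everyone can compute these numbers.

> **Protocol 1.** While $\mathcal C\neq\emptyset$, perform the following round.
>
> 1. Set $U_0=\emptyset$.
> 2. For $j=1,\dots,t$:
>    - Call a face $\varphi$ of a member of $\mathcal C$ *low* if $v_j(U_{j-1}\cup\varphi)\le\frac12+\frac j{4t}$.
>    - Each player announces whether she sees all the examples of some low face.
>    - If someone does, the first such player writes one such face $\varphi$, and $U_j=U_{j-1}\cup\varphi$.
>    - Otherwise, delete from $\mathcal C$ every candidate that has a low face, and end the round.
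> 3. If $U_t$ was reached, output NON-REALIZABLE.
>
> When $\mathcal C$ is empty, output REALIZABLE.

*Correctness.* If $U_t$ is reached, then $v_t(U_t)\le3/4$. Since $v_t$ is the indicator of realizability, the subsample $U_t\subseteq S$ is not realizable. On the other hand, every face of a present candidate lies in $k-1$ blocks, and so is seen by some player. Hence a present candidate is never deleted, and $\mathcal C$ becomes empty only if $S$ is realizable.

*Cost.* Put $a=\frac12+\frac j{4t}$. At the start of step $j$ we have $v_{j-1}(U_{j-1})\le a-\frac1{4t}$. For $j=1$ this is Lemma 1, and for $j>1$ it holds because the previous face was low. Moreover,
$$\mathbb E_\varphi\, v_j(U_{j-1}\cup\varphi)=v_{j-1}(U_{j-1}).$$
By Markov's inequality, a random face is low with probability at least $\frac1{4ta}\ge\frac1{4t}$. Thus each deletion removes at least a $\frac1{4t}$ fraction of $\mathcal C$.

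There are therefore $O(tc\log(bN))$ rounds. Each uses $O(t(p+c\log N))$ bits, which gives the stated bound.

**Reductions.** By Appendix A, it suffices to consider the number-on-forehead layout.

Let $\alpha^1,\dots,\alpha^d$ be independent $k$-conflicts. Given $x_1,\dots,x_k\subseteq[d]$, put $S_i=\bigcup_{j\in x_i}\alpha^j_i$. If some $j$ lies in every $x_i$, then $S$ contains all of $\alpha^j$. Otherwise $S$ is contained in one of the samples (1). So $S$ is realizable exactly when $\bigcap_i x_i=\emptyset$.

Next, let $\{z_1,\dots,z_c\}$ be a minimal non-realizable sample. Given $x_1,\dots,x_k\subseteq[c]$, put $S_i=\{z_j:j\notin x_i\}$. Then $S$ is non-realizable exactly when it contains every $z_j$, that is, when $\bigcap_ix_i=\emptyset$. ∎

### B.3 Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1.* Theorem 2 gives $4\Rightarrow5$. Clearly $5\Rightarrow1$, and $1$ implies $2$ and $3$.

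Suppose $4$ fails. If the coVC dimension is infinite, there are minimal non-realizable samples of arbitrarily large size $m$, each on at most $m$ points. Otherwise it equals some finite $c$, and for every $m$ there are $m$ independent trimmed $k$-conflicts on at most $cm$ points. In either case, Theorem 2 and Fact 3 give lower bounds of $|R|^{\Omega(1)}$ for arbitrarily large $R$, which contradict both $2$ and $3$. ∎

*Proof of Corollary 3.* We may assume that $f$ is non-constant. Identify $\{0,1\}^N$ with the subsets of $[N]$. Let $\mathcal H$ consist of the $\pm1$ indicators of the sets on which $f$ vanishes, and let $\mathcal Z_0=[N]\times\{1\}$. By monotonicity, a subset of $\mathcal Z_0$ is realizable exactly when $f$ vanishes on it.

By the reductions and Fact 3, we have $c,d=O(T^2)$ in the randomized case and $c,d=O(T^4)$ in the nondeterministic case. Now apply the upper bound of Theorem 2 with $b=k$. ∎

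### B.4 Proof of Theorem 4

Let $c$ be the coVC dimension, and suppose first that $\mathrm{conf}_k<\infty$. Take $b=\max(c,k)$ blocks and one player for each set of $k-1$ blocks. Given a realizable $S$ over $R$, run Protocol 1 with every block equal to $S$. Start it with only those candidates whose parts have size at most one. The cost analysis is unchanged, so there are $|R|^{O(\log|R|)}$ possible transcripts. Since $S$ is realizable, the run ends with $\mathcal C=\emptyset$.

The transcript determines the list of faces that were low in the steps where a deletion occurred. Each has size at most $k-1$, and none is contained in $S$. Every non-realizable set of size at most $c$ is the union of an initial candidate, so it contains a member of the list. Hence the list defines a $(k-1)$-local family that contains $S$ and contains only realizable samples. This proves the first statement.

Now take $d$ independent trimmed $k$-conflicts, and let $R$ be their set of at most $cd$ points. Consider a $(k-1)$-local family of realizable samples over $R$. The union of each conflict contains a forbidden set, which meets at most $k-1$ of its parts. For the sample (1) to belong to the family, $\sigma$ must drop one of those parts in each conflict. This allows at most $(k-1)^d$ values of $\sigma$, so at least $(k/(k-1))^d$ families are needed. ∎

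### B.5 Proof of Theorem 5

Facts (a)–(c) of Section 2.2 give $\mathrm P_2=\mathrm P$, $\mathrm P_k\subseteq\mathrm P_{k+1}$ and $\bigcup_k\mathrm P_k=\mathrm{coNP}$. The class of all functions on an infinite domain has coVC dimension $2$ and infinite VC dimension, so $\mathrm P_2\neq\mathrm P_3$. The remaining strict inclusions follow from the statement about convex sets.

For convex sets, a sample is realizable exactly when no negative point lies in the convex hull of the positive points. By Carathéodory's theorem, the coVC dimension is at most $m+2$.

*We show that $\mathrm{conf}_{m+1}=\infty$.* Take a polytope in $\mathbb R^m$ with arbitrarily many facets. In the relative interior of each facet, label $m$ affinely independent points positive and their centroid negative. This gives one conflict per facet, with $m+1$ singleton parts. Drop one example from each. A surviving centroid could only be a convex combination of positive points in its own facet, and one of those was dropped. So the conflicts are independent.

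*We show that $\mathrm{conf}_{m+2}\le1$.* Suppose two trimmed $(m+2)$-conflicts are independent. Each has $m+2$ singleton parts. By minimality and Carathéodory's theorem, each consists of the positive vertices of a full-dimensional simplex and a negative point in its interior.

Let $q$ be the negative point of the first conflict and let $x$ be a positive point of the second. Some facet $F$ of the first simplex satisfies $q\in\mathrm{conv}(F\cup\{x\})$. Indeed, take a facet through which the ray from $x$ through $q$ leaves the simplex, or any facet if $x=q$. Drop the vertex opposite $F$ from the first conflict and the negative point from the second. What remains is not realizable, a contradiction. ∎

## C Sample Complexity: Proofs

### C.1 Proof of Theorem 6

Let $c$ be the coVC dimension. If $\mathrm{conf}_k=\infty$, the first reduction of Theorem 2 embeds disjointness on $m$ elements into inputs of size at most $cm$, over at most $cm$ points. An example then takes $O(\log m)$ bits, and Fact 3 gives the lower bound.

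Now let $\mathrm{conf}_k=d<\infty$. Candidates are defined as before, but over all of $\mathcal Z$. Set
$$q=\binom b{k-1},\qquad s=t^2,\qquad\Lambda=4q^{s+1}\big(q(c+1)+1\big),\qquad\epsilon=\tfrac12\Lambda^{-s},\qquad\theta_j=\epsilon\Lambda^j .$$
Let $\mathcal F$ consist of the sets
$$\{\varphi:|\varphi|\le c,\ \varphi\cup W\text{ is not realizable}\},\qquad |W|\le cs+c^2 .$$
The sample $\varphi\cup W$ is non-realizable exactly when $\varphi\cup\psi$ is non-realizable for some $\psi\subseteq W$ of size at most $c$. So each member of $\mathcal F$ is a union of boundedly many sets from Definition 3, and $\mathcal F$ has finite VC dimension. Let $M$ be given by Fact 2 for $\mathcal F$ and $\epsilon$.

Assign each $(k-1)$-set $I\subseteq[b]$ to a player who sees those blocks. She keeps a weight $w_I(\varphi)$, initially $1$, for every $\varphi\subseteq\bigcup_{i\in I}S_i$ of size at most $c$. Let $\mu_I$ be the distribution proportional to $w_I$.

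> **Protocol 2.** Repeat the following for $L=\lceil3qc\ln(n+1)\rceil$ rounds.
>
> 1. For each $I$, the assigned player writes an $\epsilon$-approximation $T_I$ of $\mu_I$ of size $M$. Let $T$ be the multiset union of the $T_I$. If the examples in $T$ form a non-realizable sample, output NON-REALIZABLE.
> 2. Let $\pi(U)$ be the probability that $U$ together with $c$ independent uniform members of $T$ is non-realizable. Call a sequence of $j\le s$ candidates *safe* if $\pi(U)\le\theta_j$ for each of its selections $U$. By a fixed rule, choose a safe sequence of maximum length $j$.
> 3. Call $\varphi$ *flagged* if $\pi(U\cup\varphi)>\theta_{j+1}$ for some selection $U$ from this sequence. Double $w_I(\varphi)$ for every $I$ and every flagged $\varphi$.
>
> After the last round, output REALIZABLE.

Only step 1 uses communication, so the cost is $O(\log n)$. Step 2 is well defined because $\pi(\emptyset)=0$, which makes the empty sequence safe. Also $j<s$: by Lemma 2, a sequence of length $s$ has a selection with $\pi(U)=1>\theta_s$.

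A realizable input is never rejected. For the converse, we show that flagged sets are light, and that every present candidate has a flagged face.

*Flagged sets are light.* Fix a selection $U$ from the chosen sequence. If $U$ together with $c+1$ members of $T$ is non-realizable, then some $c$ of these members already suffice. Therefore
$$\mathbb E_{\varphi\sim T}\,\pi(U\cup\varphi)\le(c+1)\pi(U)\le(c+1)\theta_j .$$
The function $\varphi\mapsto\pi(U\cup\varphi)$ is an average of indicators of sets in $\mathcal F$, and $T_I$ is a $1/q$ fraction of $T$. Hence
$$\mathbb E_{\varphi\sim\mu_I}\,\pi(U\cup\varphi)\le q(c+1)\theta_j+\epsilon\le\big(q(c+1)+1\big)\theta_j .$$
Apply Markov's inequality and take a union bound over the at most $q^s$ selections. The flagged sets then have $\mu_I$-measure at most $1/(4q)$. After $L$ rounds, the total weight for each $I$ is at most $(n+1)^ce^{L/(4q)}$.

*A present candidate has a flagged face.* Let $\alpha$ be present. By maximality, appending $\alpha$ to the chosen sequence makes it unsafe. So in every round, some face $\alpha_I$ is flagged. If all $L$ rounds are completed, then $w_I(\alpha_I)\ge2^{L/q}$ for some $I$. Comparing with the total weight gives
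$$(\ln2-\tfrac14)\,L/q\le c\ln(n+1),$$
which contradicts the choice of $L$. Thus every non-realizable input is rejected. ∎

### C.2 Proof of Theorem 7

**The class.** For each $r\ge2$ we build a finite domain $\mathcal X_r$. Let $Y=\{0,1\}^\ell$, with $\ell$ so large that the bound in Fact 4 is less than $\frac14(kr+3)^{-r}$.

A *vertex* is a triple $(i,j,y)\in[r]\times[k]\times Y$. It lies in *row* $i$, *column* $j$ and *cell* $(i,j)$. A *bad tuple* is a set $\{(i,j,y_j):j\in[k]\}$ with $G(y_1,\dots,y_k)=1$. A *double* is a union of two bad tuples from different rows, so it has $2k$ vertices.

A point of $\mathcal X_r$ is a pair $(u,\chi)$, where $u$ is a vertex and $\chi$ assigns a color in $[2k-1]$ to each double containing $u$. Two points $(u,\chi)$ and $(u',\chi')$ are *adjacent* if

- $u$ and $u'$ lie in different cells, and
- $\chi(B)\neq\chi'(B)$ for every double $B$ containing both.

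Let $\mathcal X$ be the disjoint union of the $\mathcal X_r$, with no adjacency between different $\mathcal X_r$. A set of points is *admissible* if its points are pairwise adjacent and its vertices include no bad tuple. Let $\mathcal H$ consist of the $\pm1$ indicators of admissible sets.

**The dimensions.** Subsets of admissible sets are admissible. So a minimal non-realizable sample is one of the following:

- a point with both labels;
- two non-adjacent positive points;
- $k$ pairwise adjacent positive points whose vertices form a bad tuple.

The coVC dimension is therefore at most $k$.

Suppose two trimmed $k$-conflicts are independent. Since $k\ge3$, both are of the third kind, with singleton parts. By independence, any point of the first and any point of the second are equal or adjacent. In particular, both conflicts lie in the same $\mathcal X_r$.

If they lie in the same row, then they have the same point in each cell. Dropping different points from the two leaves the whole conflict, contrary to independence. If they lie in different rows, then their vertices form a double $B$. The $2k$ points are pairwise adjacent, so they assign $2k$ distinct colors to $B$, which is impossible. Hence $\mathrm{conf}_k\le1$.

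**A distribution on inputs.** Let $A$ be a set of vertices that includes no double. To form a *random lift* of $A$, choose independently for each double $B$ a uniformly random injection $B\cap A\to[2k-1]$. This turns each vertex of $A$ into a point, and lifted vertices in different cells are adjacent. The restriction of a random lift of $A$ to $A'\subseteq A$ is a random lift of $A'$.

For each row $i$, independently choose $(y_{i1},\dots,y_{ik})$ uniformly from $G^{-1}(0)$. Take a random lift of the $kr$ vertices $(i,j,y_{ij})$. Label all the resulting points positive, and put column $j$ in block $j$. This input has size $n=kr$ and is realizable.

**The lower bound.** By Appendix A, it suffices to consider the number-on-forehead layout. Suppose a correct protocol has cost at most $r/2$ on inputs of size $kr$. On every such input, at least half of the rows have no example written. So there is a fixed row $i$ that is untouched with probability at least $1/2$.

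Generate the same random input in a different order:

1. Choose the rows other than $i$.
2. Let $A$ consist of their vertices together with *all* vertices of row $i$, and take a random lift of $A$. This is allowed because bad tuples in $A$ occur only in row $i$, so $A$ includes no double.
3. Choose $y\in G^{-1}(0)$ for row $i$, and use the points already assigned to its vertices.

Fix the outcome of the first two steps so that row $i$ is still untouched with probability at least $1/2$. Now every $y\in Y^k$ defines an input. Its block $j$ depends only on $y_j$, and it is realizable exactly when $G(y)=0$.

A transcript that does not touch row $i$ consists of bits and of examples from the fixed rows. There are at most $(kr+3)^r$ such transcripts. The values of $y$ that produce any one of them form a cylinder intersection, because party $j$ does not see $y_j$. If the transcript accepts, then $G$ vanishes on this cylinder intersection.

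These accepting transcripts cover at least half of $G^{-1}(0)$, and hence at least a quarter of $Y^k$. One of them therefore has density at least $\frac14(kr+3)^{-r}$, contradicting the choice of $\ell$. Thus the sample complexity exceeds $r/2=n/(2k)$. ∎
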